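# On practical conditions for the existence of solutions to general quadratic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould showed that the inertia of the Kuhn–Tucker matrix and the consistency of one linear system decide whether an equality quadratic program has a solution. We extend this test to problems with linear inequalities and, for rational data, integer variables. The extension depends on an integer $\kappa$ obtained from the inertia and null space of one Kuhn–Tucker matrix. If $\kappa\le1$, at most four linear systems decide whether a minimizer exists and whether the objective is coercive. For rational data and a fixed number of integer variables, the test takes polynomial time. It covers every problem whose reduced Hessian has one negative eigenvalue, although solving such problems is NP-hard. For all other values of our invariants, either the inertia alone excludes a minimizer, or existence is coNP-complete and has no linear description of polynomial size. Uniqueness, unlike existence, is already hard to decide with one negative eigenvalue.

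*Key words:* Quadratic Program, Existence of Solutions, Inertia, Kuhn–Tucker Matrix, Computational Complexity.

## 1. Introduction

We consider the problem

$$\text{QP:}\quad\text{minimize}\quad f(p)=\tfrac12p^THp+g^Tp\quad\text{subject to}\quad Ap=-d,\quad Bp\ge b,\quad p_i\in\mathbb Z\ \ (i\in I).$$

Here $H$ is $n\times n$ and symmetric, $A$ is $t_0\times n$ and of full row rank, and $B$ is $m\times n$. The feasible set $X$ is assumed to be nonempty. The data may be real if $I=\emptyset$, and are rational otherwise. Let $P$ be the polyhedron obtained by dropping the integrality constraints, and put

$$R=\{r:Ar=0,\ Br\ge0\},\qquad q(r)=r^THr .$$

When $m=0$ and $I=\emptyset$, QP is the equality problem EQP, for which the following is known.

**Theorem 1.1** (Gould, 1985, Theorem 2.1 and Lemma 3.4). *Let $K_0=\begin{pmatrix}H&A^T\\A&0\end{pmatrix}$, and let the columns of $Z$ be a basis for the null space of $A$. Then*

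$$\operatorname{In}(K_0)=\operatorname{In}(Z^THZ)+(t_0,t_0,0),\tag{1.1}$$

*where* In *lists the numbers of positive, negative and zero eigenvalues. EQP has a minimizer if and only if $K_0$ has exactly $t_0$ negative eigenvalues and the Kuhn–Tucker equations are consistent. The minimizer is strong (unique) if and only if $K_0$ is also nonsingular.*

More general inertia formulae were given by Chabrillac and Crouzeix (1984) and Maddocks (1988). These too concern quadratic forms on subspaces. For inequalities, the classical result is

**Theorem 1.2** (Frank and Wolfe, 1956; Eaves, 1971). *For a nonempty polyhedron $P$ with recession cone $R$, the following are equivalent:*

(i) *$f$ is bounded below on $P$;*

(ii) *$f$ has a minimizer on $P$;*

(iii) *$q\ge0$ on $R$, and $(Hp+g)^Tr\ge0$ for all $p\in P$ and all $r\in R$ with $q(r)=0$.*

Condition (iii) is not a practical test. Deciding it is NP-hard (Murty and Kabadi, 1987), even when $H$ has rank three (Del Pia, 2023a). We know of two earlier tractable cases that are defined by negative curvature.

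(i) *Convex problems.* Existence reduces to linear feasibility problems. Del Pia (2023b) treats the mixed-integer case.

(ii) *Homogeneous problems.* If $H$ has one negative eigenvalue, two convex quadratic programs decide whether $q\ge0$ on a polyhedral cone. See Jargalsaikhan (2013) for the orthant and Cui, Chang, Hong and Pang (2020, Section 5.2) for general cones. We use this idea below.

Case (ii) settles only the first half of Eaves' condition. The second half is a bilinear problem over the zeros of $q$. Homogenizing QP does not remove it, since this can create a second negative eigenvalue. Nor can we simply compute the optimal value, because that is NP-hard with one negative eigenvalue (Pardalos and Vavasis, 1991). A recent preprint (arXiv:2612.28880) computes a *local* minimizer in polynomial time when there is one negative eigenvalue, but a local minimizer does not imply the existence of a global one.

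Our purpose is to extend Theorem 1.1 to QP and to determine where such an extension must stop. To the best of our knowledge, the resulting test is new even for continuous problems with one negative eigenvalue. It also applies to problems with arbitrarily many.

We call QP *strongly solvable* if every level set $\{p\in X:f(p)\le\alpha\}$ is bounded. Its minimizers then form a nonempty compact set. We call QP *weakly solvable* if it has a minimizer but is not strongly solvable. For EQP these two cases are exactly those of a strong minimizer and of weak minimizers.

The results are stated in Section 2 and proved in Section 3. Section 4 contains some remarks.

## 2. The main theorems

Call a row of $B$ *bounded* if it vanishes on $R$. Append to $A$ a maximal set $\hat B$ of bounded rows such that the resulting $t\times n$ matrix $\hat A$ has full row rank. The null space of $\hat A$ is $L=\operatorname{span}R$. Define

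$$K=\begin{pmatrix}H&\hat A^T\\ \hat A&0\end{pmatrix},\qquad \operatorname{In}(K)=(k_+,k_-,k_0).$$

The null vectors of $K$ are the solutions $(r,\lambda,\mu)$ of

$$Hr+A^T\lambda+\hat B^T\mu=0,\qquad \hat Ar=0.\tag{2.1}$$

Let $S$ be the space of vectors $r$ that occur in (2.1). The *coupling rank* $c$ is the dimension of the space of vectors $\mu$ that occur. Thus $c=0$ if $K$ is nonsingular or if $\hat B$ is empty. Finally, put

$$\kappa=k_--t+c .$$

When $\kappa\le1$ we make the following construction, choosing rational vectors if the data are rational.

*Test subspaces.* If $k_-=t$, set $\gamma=0$ and let $S$ be the only test subspace. If $k_-=t+1$, choose $u\in L$ with $q(u)<0$. For $\epsilon=\pm1$, solve

$$\gamma_\epsilon=\min\{q(r):r\in R,\ u^THr=\epsilon\},\tag{2.2}$$

with $\gamma_\epsilon=+\infty$ if the problem is infeasible. Both problems are convex (Lemma 3.2). Set $\gamma=\min(\gamma_{+1},\gamma_{-1})$. If $\gamma_\epsilon=0$, let $V_\epsilon=S+\operatorname{span}\{r_\epsilon\}$, where $r_\epsilon$ is any minimizer in (2.2). Otherwise let $V_\epsilon=S$. The test subspaces are $V_{+1}$ and $V_{-1}$.

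*Test points.* For each test subspace $V$, choose $w\in V$ with $Hw\notin\operatorname{range}A^T$, or take $w=0$ if there is no such vector. Minimize and maximize the linear function $w^THp$ over $X$. Keep one optimal point from each of these two problems that has one. If neither has one, keep any point of $X$.

This gives at most four *test pairs* $(V,p)$. Let the columns of $Z_V$ be a basis for $V$, and associate with each pair the system

$$Z_V^T(Hp+g-B^T\mu)=0,\qquad\mu\ge0.\tag{2.3}$$

**Theorem 2.1.** (a) *If $k_->t$, and either $k_+=t$ or $k_--t\ge m$, then QP has no minimizer.*

(b) *Suppose that $\kappa\le1$. Then*

(i) *QP is strongly solvable if and only if $\gamma\ge0$ and, for every test pair, $BZ_V$ has full column rank and (2.3) has a solution with $\mu>0$;*

(ii) *QP is weakly solvable if and only if $\gamma\ge0$, every system (2.3) is consistent, and the condition in* (i) *fails;*

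(iii) *in all other cases QP has no minimizer, and there are $p$ and $r$ such that $p+jr\in X$ for $j=0,1,\dots$ and $f(p+jr)\to-\infty$.*

For EQP we have $K=K_0$, $m=0$ and $c=0$. Part (a) then covers every case with $k_->t$. When $k_-=t$, system (2.3) says that $Hp+g\perp S$, which is the consistency of the Kuhn–Tucker equations. The rank condition says that $k_0=0$. Thus Theorem 2.1 contains Gould's classification.

**Corollary 2.2.** (i) *The number $\kappa$ is at most the number of negative eigenvalues of $K_0$ minus $t_0$. In particular, Theorem 2.1(b) applies whenever $K_0$ has at most $t_0+1$ negative eigenvalues.*

(ii) *For rational data with $\kappa\le1$, the three cases can be distinguished, and the pair $(p,r)$ of case* (iii) *computed, in polynomial time apart from at most five linear optimization problems over $X$. The total time is polynomial if $|I|$ is fixed, and in particular if $I=\emptyset$.*

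(iii) *Suppose that $\kappa\le1$ and $I=\emptyset$, and fix all the data except $g$. The set of $g$ for which QP has a minimizer is empty or is a projection of a polyhedron defined by equations and at most $4m$ inequalities.*

Define the *type* of QP to be the triple $(z_+,z_-,c)$, where $z_\pm=k_\pm-t$. Theorem 2.1 settles every type with $z_-+c\le1$, and every type with $z_+=0<z_-$. The next theorem deals with all the others.

**Theorem 2.3.** *Fix nonnegative integers $(z_+,z_-,c)$ with $z_-+c\ge2$ and with either $z_+\ge1$ or $z_-=0$. Consider rational problems of this type with $I=\emptyset$.*

(i) *Deciding whether QP has a minimizer is coNP-complete. It remains coNP-hard when QP is known to be either strongly solvable or without a minimizer.*

(ii) *For every $\ell\ge2$ there are $H$ and $X$ of this type, with $O(\ell^2)$ variables and constraints, having the following property. Any system of linear equations and weak inequalities in $g$ and auxiliary variables that is consistent exactly when QP has a minimizer contains at least $(3/2)^\ell-1$ inequalities.*

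Part (ii) needs no assumption from complexity theory. Our last result explains why bounded level sets replace uniqueness in Theorem 2.1.

**Theorem 2.4.** *Deciding whether the minimizer of QP is unique is $\mathrm P^{\mathrm{NP}}$-hard, and hence both NP-hard and coNP-hard. This holds even when $I=\emptyset$, $X$ is a polytope and $H$ is negative semidefinite of rank one.*

## 3. Proofs of the theorems

By (1.1) applied to $\hat A$, the form $q$ has inertia $(z_+,z_-,k_0)$ on $L$. Since $\hat A$ has full row rank, $r$ determines $\lambda$ and $\mu$ in (2.1). Consequently

$$S=\{r\in L:Hr\perp L\},\qquad c=\dim S-\dim S_0,\quad\text{where } S_0=\{r\in S:Hr\in\operatorname{range}A^T\}.\tag{3.1}$$

**Definition.** Let $D=\{r\in R:q(r)=0\}$. We use the following conditions:

- (E1) $q\ge0$ on $R$;
- (E2) $(Hp+g)^Tr\ge0$ for all $p\in X$ and $r\in D$;
- (E3) $(Hp+g)^Tr>0$ for all $p\in X$ and all nonzero $r\in D$.

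If (E1) holds, then $q(r+\alpha e)\ge0$ for $r\in D$, $e\in R$ and $\alpha>0$. Letting $\alpha\to0$ gives

$$e^THr\ge0\qquad(r\in D,\ e\in R).\tag{3.2}$$

The first lemma adapts Theorem 1.2 to $X$. Its ingredients are standard; compare Del Pia, Dey and Molinaro (2017).

**Lemma 3.1.** (i) *A quadratic or linear function, rational if $I\neq\emptyset$, that is bounded below on $X$ attains its infimum there.*

(ii) *QP has a minimizer if and only if* (E1) *and* (E2) *hold. Otherwise there is a pair $(p,r)$ as in Theorem 2.1(b)(iii).*

(iii) *QP is strongly solvable if and only if* (E1) *and* (E3) *hold.*

**Proof.** (i) For $I=\emptyset$ this is Theorem 1.2. Otherwise fix the integer variables at a feasible value $y$. The function has a minimizer on the resulting polyhedron, and this minimizer is a stationary point on the affine set defined by its active constraints.

The stationarity equations have a rational matrix that depends only on the active set. Their right-hand side is a rational affine function of $y$, again depending only on the active set. All their solutions give the same function value. Applying the pseudo-inverse gives a solution whose denominators divide an integer independent of $y$. The minima for the various $y$ therefore lie in $\Delta^{-1}\mathbb Z$ for a single integer $\Delta$. Being bounded below, they have a least element.

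(ii) and (iii). Suppose first that (E1) holds. For each face $F$ of $R$, the polyhedral cone

$$D_F=\{r\in F:Hr\perp\operatorname{span}F\}$$

lies in $D$. If $r\in D$ is in the relative interior of $F$, then $r$ is a local minimizer of $q$ on $\operatorname{span}F$, and so $r\in D_F$. Thus $D$ is the union of the cones $D_F$. Let $r_1,\dots,r_s$ be nonzero generators of all these cones, taken integral if the data are rational. It suffices to check (E2) and (E3) on these vectors.

For $p\in X$ and $r\in R$, with $r$ integral if $I\ne\emptyset$, the points $p+jr$ are feasible, and

$$f(p+jr)=f(p)+j(Hp+g)^Tr+\tfrac12j^2q(r).$$

If (E1) fails for rational data, it fails at an integral $r$. Hence failure of (E1) or (E2) gives $f(p+jr)\to-\infty$, and failure of (E3) gives an unbounded level set. This proves necessity.

For sufficiency, suppose that (E1) holds and that $(Hp+g)^Tr_i\ge\eta\ge0$ for all $p\in X$ and all $i$. The polyhedron

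$$P_\eta=\{p\in P:(Hp+g)^Tr_i\ge\eta\text{ for all }i\}$$

contains $X$. By (3.2), its recession cone is $R$. Theorem 1.2 shows that $f(p)+a^Tp$ is bounded below on $P_\eta$ whenever $|a^Tr_i|\le\eta$ for all $i$.

Under (E2), take $\eta=0$ and $a=0$, and apply (i). Under (E3), part (i) applied to the functions $(Hp+g)^Tr_i$ allows us to take $\eta>0$. Then, for some $\alpha>0$, all the functions $f(p)\pm\alpha p_i$ are bounded below on $X$. So $f(p)-\alpha\|p\|_\infty$ is bounded below on $X$, and the level sets are bounded. □

**Lemma 3.2.** *Suppose that $\kappa\le1$. The problems (2.2) are convex and have minimizers when feasible. Condition* (E1) *holds if and only if $\gamma\ge0$. In that case $D$ is the union of the cones $R\cap V$ over the test subspaces $V$.*

**Proof.** If $k_-=t$, then $q$ is positive semidefinite on $L$ and its zeros there form $S$. The assertions follow.

Let $k_-=t+1$, and put $L'=\{r\in L:u^THr=0\}$. The decomposition $L=\operatorname{span}\{u\}\oplus L'$ is $H$-orthogonal. By Sylvester's law, $q$ is positive semidefinite on $L'$. A zero of $q$ in $L'$ is $H$-orthogonal to $L'$ and to $u$, and so lies in $S$.

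A feasible point of (2.2) has the form $r=\epsilon u/q(u)+r'$ with $r'\in L'$, and $q(r)=1/q(u)+q(r')$. Hence (2.2) is convex and bounded below, and has a minimizer if it is feasible. Every vector of $R$ outside $L'$ is a positive multiple of a feasible point of one of the two problems. Thus (E1) is equivalent to $\gamma\ge0$.

Now assume (E1) and let $r\in D$. If $r\in L'$, then $r\in S$. Otherwise scale $r$ so that $u^THr=\epsilon$. Then $\gamma_\epsilon=0$ and $r-r_\epsilon\in L'$. The parallelogram identity gives

$$0\le q(r-r_\epsilon)=2q(r)+2q(r_\epsilon)-q(r+r_\epsilon)=-q(r+r_\epsilon)\le0 .$$

So $r-r_\epsilon\in S$, and $r\in V_\epsilon$. Conversely, $q$ vanishes on each $V_\epsilon$ by (3.1). □

**Lemma 3.3.** *Suppose that $\kappa\le1$ and that* (E1) *holds. If $V$ is a test subspace and $r\in R\cap V$, then $(Hp+g)^Tr$ attains its minimum over $p\in X$ at one of the test points of $V$.*

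**Proof.** The subspace $V_0=\{v\in V:Hv\in\operatorname{range}A^T\}$ has codimension at most one in $V$. Indeed, if $k_-=t$, then $V=S$ and the codimension is $c\le1$. If $k_-=t+1$, then $c=0$, so $S\subseteq V_0$, while $\dim V\le\dim S+1$.

We may therefore write $r=v+\alpha w$ with $v\in V_0$, taking $\alpha=0$ if $w=0$. Since $Ap=-d$ on $X$, the function $v^THp$ is constant there. Hence

$$(Hp+g)^Tr=\text{constant}+\alpha\,w^THp\qquad(p\in X).$$

If $\alpha=0$, any test point will do. Suppose that $\alpha>0$. If $w^THp$ were unbounded below on $X$, it would be unbounded below on $P$, and some $e\in R$ would satisfy $w^THe<0$. Then $e^THr=\alpha\,w^THe<0$, contrary to (3.2). So $w^THp$ attains its minimum on $X$ by Lemma 3.1(i), and one of the test points is a minimizer. The case $\alpha<0$ is symmetric. □

**Proof of Theorem 2.1.** (a) We show that (E1) fails. If $k_+=t<k_-$, then $q$ is negative semidefinite on $L$ and its zeros form a proper subspace. This subspace cannot contain $R$, which spans $L$.

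Suppose instead that $z_-\ge\max(1,m)$, and let $\Lambda=\{r\in L:Br=0\}$. If $\Lambda=L$, then $R=L$ and (E1) fails. Otherwise take $e\in R\setminus\Lambda$. The subspace $\Lambda+\operatorname{span}\{e\}$ has codimension at most $m-1<z_-$ in $L$, so it contains a vector $r$ with $q(r)<0$. One of $r$ and $-r$ belongs to $R$.

(b) By Lemma 3.2, (E1) is equivalent to $\gamma\ge0$. Assume that it holds. By Lemmas 3.2 and 3.3, conditions (E2) and (E3) need only be checked for the test pairs $(V,p)$, with $r\in R\cap V$.

For one such pair put $C=BZ_V$ and $\phi=Z_V^T(Hp+g)$, so that $R\cap V=\{Z_Vy:Cy\ge0\}$. By Farkas' lemma, $\phi^Ty\ge0$ on $\{y:Cy\ge0\}$ if and only if $\phi=C^T\mu$ for some $\mu\ge0$. This is (2.3).

If $C$ has full column rank and $\mu>0$, then $\phi^Ty=\mu^TCy>0$ for every nonzero $y$ in this cone. Conversely, suppose that this strict inequality holds. Then $Cy=0$ implies $y=0$, as we see by considering $\pm y$. By compactness, $\phi-\alpha C^T\mathbf 1$ is nonnegative on the cone for some $\alpha>0$. Farkas' lemma then gives a solution with $\mu\ge\alpha\mathbf 1$.

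All three assertions now follow from Lemma 3.1. □

**Proof of Corollary 2.2.** (i) Let $N$ be the null space of $A$. Choose $E\subseteq L$ of dimension $z_-$ on which $q$ is negative definite, and let $N'$ be its $H$-orthogonal complement in $N$. Diagonalize $q$ on $N'$ to obtain $N'=N_+\oplus N_0\oplus N_-$, on whose summands $q$ is positive, zero and negative respectively.

Let $F$ be a complement of $S_0$ in $S$. Then $F\subseteq N'$, $\dim F=c$, and $q$ vanishes on $F$. A vector in $F\cap(N_+\oplus N_0)$ must lie in $N_0$. It is then $H$-orthogonal to all of $N$, so it lies in $S_0$ and is zero. Hence $\dim N_-\ge c$. Thus $q$ has at least $z_-+c$ negative eigenvalues on $N$, and (1.1) gives the result.

(ii) The bounded rows are found by $m$ linear programs. Rational symmetric elimination gives $\operatorname{In}(K)$, $S$, $c$ and $u$ in polynomial time. The problems (2.2) can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980).

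One optimization problem over $X$ gives a feasible point, and at most four more give the test points. For fixed $|I|$ these take polynomial time (Lenstra, 1983). The remaining tests are rank computations and linear programs.

In case (iii), we take for $r$ either a minimizer of (2.2) with negative value, together with any feasible $p$, or the Farkas certificate for an inconsistent system (2.3), together with its test point. We then scale $r$ to be integral.

(iii) Neither $\gamma$ nor the test pairs depend on $g$, and each system (2.3) contains $m$ inequalities. □

For the negative results we use a polytope adapted from Matsui (1996), whose construction develops that of Pardalos and Vavasis (1991).

**Definition.** Take a Boolean formula in conjunctive normal form with $\ell\ge2$ variables and three literals per clause, repetitions being allowed. Let $\Pi$ be the set of vectors $y=((x_i)_{i\le\ell},(x_{ij})_{i<j\le\ell})$ satisfying

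$$0\le x_i\le1,\qquad 0\le x_{ij}\le1,\qquad x_{ij}\ge x_i+x_j-1,$$

and such that the values ($x_i$ or $1-x_i$) of the three literals in each clause sum to at least one. The vector with all entries $\frac12$ is an interior point of $\Pi$. With $\theta=1/9$, put

$$\sigma(y)=\sum_i\theta^ix_i,\qquad Y(y)=\sum_i\theta^{2i}x_i+2\sum_{i<j}\theta^{i+j}x_{ij},\qquad h=Y-\sigma^2 .$$

The linear forms $\sigma$ and $Y$ are independent, and $h$ is concave. Let $\rho(y)=\max_i\min(x_i,1-x_i)$.

**Lemma 3.4.** *On $\Pi$ we have $h\ge\theta^{2\ell}\rho/4$. If $\rho(y)<1/3$, rounding $x$ gives a satisfying assignment. The zeros of $h$ in $\Pi$ are exactly the points for which $x$ is a satisfying assignment and $x_{ij}=x_ix_j$ for all $i<j$.*

**Proof.** We have

$$h=\sum_i\theta^{2i}x_i(1-x_i)+2\sum_{i<j}\theta^{i+j}(x_{ij}-x_ix_j).$$

The constraints give

$$x_{ij}-x_ix_j\ge-\min\{x_ix_j,(1-x_i)(1-x_j)\}\ge-2x_i(1-x_i).$$

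Since $4\sum_{j>i}\theta^{i+j}\le\frac12\theta^{2i}$, it follows that

$$h\ge\tfrac12\sum_i\theta^{2i}x_i(1-x_i)\ge\theta^{2\ell}\rho/4 .$$

Each clause contains a literal of value at least $1/3$, and this literal rounds to one if $\rho<1/3$. Finally, $h=0$ forces $x$ to be binary. For binary $x$ we have $x_{ij}\ge x_ix_j$, and $h=0$ exactly when equality holds throughout. □

**Proof of Theorem 2.3.** Homogenizing the inequalities of $\Pi$ gives the full-dimensional cone

$$\Gamma=\{(\tau,y):\tau\ge0,\ y\in\tau\Pi\},$$

on which $\|y\|_\infty\le\tau$. Write $y'=y/\tau$ when $\tau>0$. For a parameter $\delta\ge0$ we define three problems, none of which has equality constraints.

*Type $(0,0,2)$.* Minimize, over $\bar y\in\Pi$ and $(\tau,y)\in\Gamma$,

$$f_1=\tau(Y(\bar y)-\delta)+Y(y)-2\sigma(\bar y)\sigma(y)=\tau\left[h(\bar y)+h(y')+(\sigma(\bar y)-\sigma(y'))^2-\delta\right].$$

Here $L=\{\bar y=0\}$ and $q$ vanishes on $L$, so $S=L$. For $r=(0,\tau,y)$, the vector $Hr$ represents the linear form $\tau Y(\cdot)-2\sigma(y)\sigma(\cdot)$ in $\bar y$. Hence $c=2$ by (3.1).

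*Type $(1,1,1)$.* Add a variable $v\ge0$ and minimize $f_2=f_1+(\tau+1)v$. On $L=\{\bar y=0\}$ we now have $q=2\tau v$. Thus $z_+=z_-=1$ and $S=\{\bar y=0,\ \tau=v=0\}$. For $r\in S$, the vector $Hr$ represents $-2\sigma(y)\sigma(\cdot)$, so $c=1$.

*Type $(1,2+j,0)$, for $j\ge0$.* Minimize, over $(\tau,y)\in\Gamma$ and $0\le\omega_i\le\tau$ $(i=1,\dots,j)$,

$$f_3=\tau\Big(Y(y)+\sum_i\omega_i-\delta\tau\Big)-\sigma(y)^2-\sum_i\omega_i^2=\tau^2(h(y')-\delta)+\sum_i\omega_i(\tau-\omega_i).$$

The feasible set is a full-dimensional cone, so there are no bounded rows and $c=0$. The linear forms in the first expression are independent, which gives $z_+=1$ and $z_-=2+j$.

Types add under direct sums. A new free variable $s$ with objective term $s^2$ raises $z_+$ by one. New variables $0\le\xi\le1$ and $\zeta\ge0$ with objective term $(1+\xi)\zeta$ raise $c$ by one. Both additions have minimum zero and bounded level sets. Starting from $f_1$, $f_2$ or $f_3$, according as $z_-=0$, $z_-=1$ or $z_-\ge2$, we therefore obtain every type in the theorem.

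Two properties hold for all these problems. First, if $y^*\in\Pi$ and $h(y^*)=0$, there is a feasible ray with $y=\tau y^*$ on which the objective is $-\delta\tau$ or $-\delta\tau^2$. To obtain it, take $\bar y=y^*$ where this variable is present, and set all remaining variables to zero. Second, if $\delta=0$, the objective is nonnegative, and is at least $\tau h(y')$ when $\tau\ge1$.

(i) Take $\delta=\theta^{2\ell}/24$. If the formula is satisfiable, the first property shows that the objective is unbounded below. If it is not, Lemma 3.4 gives $h\ge2\delta$ on $\Pi$. Then $f_1\ge\delta\tau$, $f_2\ge\delta\tau+v$ and $f_3\ge\delta\tau^2$, so the problem is strongly solvable. This proves hardness.

For membership in coNP, suppose that QP has no minimizer. A feasible system of linear inequalities and one quadratic inequality has a solution of polynomial size (Vavasis, 1990). So if (E1) fails, there is an $r\in R$ of polynomial size with $q(r)\le-1$.

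Otherwise (E2) fails at a generator $r$ of one of the cones $D_F$. These cones have descriptions, and hence generators, of polynomial size. The linear system $p\in P$, $(Hp+g)^Tr<0$ then has a solution of polynomial size. In either case we have a short certificate of unboundedness.

(ii) Take $\delta=0$ and the formula with no clauses. The convex hull $Q$ of the zeros of $h$ is then the correlation polytope. Every description of $Q$ as a projection of a polyhedron has at least $(3/2)^\ell$ inequalities (Kaibel and Weltge, 2015, sharpening Fiorini et al., 2015).

Let $\mathcal A$ be the set of $(a_0,a)$ for which the problem has a minimizer after $a_0\tau+a^Ty$ is added to its objective. Let

$$\mathcal C=\{(a_0,a):a_0+a^Ty\ge0\text{ for all }y\in Q\}.$$

The first property gives $\mathcal A\subseteq\mathcal C$.

Conversely, let $(a_0,a)\in\mathcal C$. For small $\alpha>0$, the function $h(y')+\alpha(a_0+a^Ty')$ is nonnegative at every vertex of $\Pi$. Indeed, a vertex either lies in $Q$ or has $h>0$. By concavity this function is nonnegative on all of $\Pi$. The second property now shows that the objective perturbed by $\alpha(a_0\tau+a^Ty)$ is nonnegative for $\tau\ge1$ and bounded below for $\tau\le1$. So $\alpha(a_0,a)\in\mathcal A$. Thus $0\in\mathcal A$, and $\mathcal C$ is the cone generated by $\mathcal A$.

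Now suppose that a system as in the theorem has $M$ inequalities. Restricting $g$ to an affine subspace gives such a system for $\mathcal A$. Multiply its constant terms by a new variable $\beta\ge0$. Solutions with $\beta>0$ give the positive multiples of $\mathcal A$. Solutions with $\beta=0$ give recession directions of $\mathcal A$, which lie in $\mathcal A$ because $0\in\mathcal A$. We have therefore described $\mathcal C$ by a homogeneous system with $M+1$ inequalities.

By Farkas' lemma, the dual cone of $\mathcal C$ also has a description with $M+1$ inequalities, namely the sign constraints on the multipliers. This dual cone is generated by $\{1\}\times Q$. Fixing its first coordinate at one describes $Q$, and so $M+1\ge(3/2)^\ell$. □

**Proof of Theorem 2.4.** It is $\mathrm P^{\mathrm{NP}}$-complete to decide whether the last variable $x_s$ equals one in the lexicographically largest satisfying assignment of a Boolean formula (Krentel, 1988). We may admit the zero assignment without changing the answer, so we assume that the formula is satisfiable. We then convert it to three literals per clause by introducing one variable for each gate. The new variables are determined by the old ones, and we place them after $x_s$.

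Let $W(x)=\sum_i2^{\ell-i}x_i$, and let $x^*$ be the lexicographically largest satisfying assignment. On $\Pi$ we have

$$W(x)\le W(x^*)+3\cdot2^\ell\rho .$$

For $\rho<1/3$ this follows by rounding, and for $\rho\ge1/3$ it follows from $W<2^\ell$. Lemma 3.4 therefore gives

$$f:=16\cdot2^\ell\theta^{-2\ell}h-W\ \ge\ -W(x^*)+2^\ell\rho .$$

The value $-W(x^*)$ is attained at the zero of $h$ belonging to $x^*$. Every minimizer thus has $\rho=0$, and then $x=x^*$ and $h=0$. So $f$ has exactly one minimizer on $\Pi$.

Add a variable $\xi$, absent from the objective, with $0\le\xi\le1-x_s$. The enlarged problem has a unique minimizer if and only if $x_s^*=1$. Its Hessian is negative semidefinite of rank one. □

## 4. Remarks

The test points depend on the feasible set and not only on its recession cone. Consider $f=p_1p_2+g^Tp$ subject to $p_1\ge-\frac32$ and $p_2\ge-1$. Here $\kappa=1$ and the test subspaces are the coordinate axes. A minimizer exists exactly when $g_1\ge1$ and $g_2\ge\frac32$. If $p_1$ must be an integer, one test point moves and the second condition becomes $g_2\ge1$. In both cases, strong solvability corresponds to strict inequalities.

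The condition $\kappa\le1$ is much weaker than a bound on the number of negative eigenvalues of $K_0$. If $K$ is nonsingular, it restricts only the curvature on the span of the recession cone, and $H$ may have any number of negative eigenvalues in the other directions. If $K$ is singular, the coupling rank cannot be omitted. The problems of type $(0,0,2)$ in Theorem 2.3 are hard although $q$ vanishes identically on $L$.

Hardness for Hessians of rank three was proved by Del Pia (2023a), and we claim no novelty for hardness in that case alone. Theorem 2.3 adds the classification of every type, including those with at most one negative eigenvalue on $L$, and the unconditional lower bound.

Finally, Theorem 2.1 decides existence without finding a minimizer, which remains NP-hard in the class that it covers. Our running times refer to exact rational arithmetic, and we make no claim about stability in floating-point arithmetic.

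## References

Y. Chabrillac and J.-P. Crouzeix, "Definiteness and semidefiniteness of quadratic forms revisited", *Linear Algebra and its Applications* 63 (1984) 283–292.

"The computational landscape of constrained cubic regularization and quadratic programming", preprint, arXiv:2612.28880 (2026).

Y. Cui, T.-H. Chang, M. Hong and J.-S. Pang, "A study of piecewise linear-quadratic programs", *Journal of Optimization Theory and Applications* 186 (2020) 523–553.

A. Del Pia, "An approximation algorithm for indefinite mixed integer quadratic programming", *Mathematical Programming* 201 (2023a) 263–293.

A. Del Pia, "Convex quadratic sets and the complexity of mixed integer convex quadratic programming", arXiv:2311.00099 (2023b).

A. Del Pia, S.S. Dey and M. Molinaro, "Mixed-integer quadratic programming is in NP", *Mathematical Programming* 162 (2017) 225–240.

B.C. Eaves, "On quadratic programming", *Management Science* 17 (1971) 698–711.

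S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization", *Journal of the ACM* 62 (2015), article 17.

M. Frank and P. Wolfe, "An algorithm for quadratic programming", *Naval Research Logistics Quarterly* 3 (1956) 95–110.

N.I.M. Gould, "On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem", *Mathematical Programming* 32 (1985) 90–99.

B. Jargalsaikhan, "Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue", *Electronic Journal of Linear Algebra* 26 (2013) 754–761.

V. Kaibel and S. Weltge, "A short proof that the extension complexity of the correlation polytope grows exponentially", *Discrete and Computational Geometry* 53 (2015) 397–401.

M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, "The polynomial solvability of convex quadratic programming", *USSR Computational Mathematics and Mathematical Physics* 20 (1980) 223–228.

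M.W. Krentel, "The complexity of optimization problems", *Journal of Computer and System Sciences* 36 (1988) 490–509.

H.W. Lenstra, Jr., "Integer programming with a fixed number of variables", *Mathematics of Operations Research* 8 (1983) 538–548.

J.H. Maddocks, "Restricted quadratic forms, inertia theorems, and the Schur complement", *Linear Algebra and its Applications* 108 (1988) 1–36.

T. Matsui, "NP-hardness of linear multiplicative programming and related problems", *Journal of Global Optimization* 9 (1996) 113–119.

K.G. Murty and S.N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming", *Mathematical Programming* 39 (1987) 117–129.

P.M. Pardalos and S.A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard", *Journal of Global Optimization* 1 (1991) 15–22.

S.A. Vavasis, "Quadratic programming is in NP", *Information Processing Letters* 36 (1990) 73–77.
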